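# A polytope with linearly many constraints that lowers the noise tolerance of feasible derivative-free methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $f=f_s+\Phi$ over a known polyhedron in $\mathbb R^n$, using values of $f$ at feasible points only. The Hessian of $f_s$ lies between $I$ and $2I$, and the noise vanishes at the solution $z^*$ according to $|\Phi(z)|\le\mu\|z-z^*\|^2$. On every box, polynomially many evaluations locate the solution when $\mu$ is a small multiple of $n^{-1/2}$. We show that this fails under general linear constraints, even when they are few. For every large $n$ we construct a polytope, defined by at most $3n$ inequalities, on which the largest noise level that randomized methods tolerate with polynomially many evaluations is $n^{-3/5}$, up to logarithmic factors. At a noise level that is harmless on all boxes, this polytope requires $\exp(n^{1/10-o(1)})$ evaluations. The lower bound also holds on a polyhedron defined by $n$ linearly independent inequalities.

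**Keywords:** Derivative-free optimization; linearly constrained minimization; noisy optimization; lower bounds; degenerate constraints.

**AMS Subject Classification:** 90C56; 90C60; 90C25; 65K05

## 1 Introduction

Derivative-free methods often treat linear constraints as unrelaxable, so that the objective function is never evaluated outside the feasible set. With exact function values this restriction is mild. Pattern search remains convergent if its directions conform to the nearby boundary (Lewis and Torczon [10]), and interpolation at feasible points recovers the complexity bounds of the unconstrained case (Hough and Roberts [8]).

Diniz-Ehrhardt, Ferreira and Santos [5] brought noise into this setting. Their algorithm PSIFA joins pattern search with implicit filtering [6], and is meant to treat all polyhedra alike, degenerate or not. Its analysis assumes that the noise decays faster than the step length *along the generated sequence*. Its experiments use the synthetic noise $\mu\|z-z^*\|^2|\cos(80\|z-z^*\|)|$. A natural improvement would replace the assumption on the sequence by one on the problem, namely $|\Phi(z)|\le\mu\|z-z^*\|^2$, and guarantee convergence at a cost polynomial in the numbers of variables and constraints. We ask how large $\mu$ may be in such a guarantee, for any method.

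The closest earlier results concern approximately convex optimization. They include the algorithm of Belloni, Liang, Narayanan and Rakhlin [1] and the lower bounds of Singer and Vondrák [15] and of Li and Risteski [11], who also raise the question of the role of the feasible set. Smooth classes are treated by Pasechnyuk-Vilensky et al. [13] and by Loginov et al. [12]. For well-conditioned smooth functions, the usual device of hiding a random direction works at relative noise levels of order $n^{-1/2}$, up to logarithms. We know of no earlier lower bound that goes below this level for such functions on a polyhedron with polynomially many constraints.

Here we give one. Let
$$\mu_n=\left(\frac{\ln n}{n}\right)^{3/5}.$$
For large $n$ we construct a polytope $\Omega_n$ with at most $3n$ constraints. When the Hessian of the smooth component lies between $I$ and $2I$ and $0<\mu\le1$, every feasible method needs $\exp(c\mu/\mu_n)$ evaluations, up to constants, to halve a given bound on the distance to the solution (Theorem 4.2). Conversely, polynomially many evaluations suffice on $\Omega_n$ if $\mu\le c\mu_n/\ln n$, and on every box if $\mu\le n^{-1/2}/900$ (Theorem 5.2). The exponent $3/5$ is therefore exact for this polytope. We do not prove that $\Omega_n$ is the worst polytope of its size.

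The construction has three ingredients. The first is a family of Kerdock-type sign patterns [3] whose restrictions to lines are characters up to sign, as in the lifted codes of Guo, Kopparty and Sudan [7]. The second is a convex function built like a robust location estimate (cf. Huber [9] and Rockafellar and Uryasev [14]), which conceals a pattern much better than a linear function does. The third is the sparsification of $\ell_1$ norms [17, 4], which keeps the number of constraints linear. The last step, in which the noise erases small fluctuations, is the one used in [15, 11].

Section 2 states the problem and the tools. Section 3 describes the construction, and Section 4 proves the lower bound. The upper bounds are in Section 5, and Section 6 contains our conclusions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th coordinate vector, and $C_0,c_0,c_1,c_2$ are positive absolute constants. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

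## 2 Background

Let $\Omega\subseteq\mathbb R^n$ be a polyhedron, $z^0\in\Omega$ and $\mu,R>0$. We consider the problem
$$\min\ f(z)\equiv f_s(z)+\Phi(z)\quad\text{s.t.}\quad z\in\Omega. \tag{1}$$

**Definition 2.1.** *(Problem class) Problem (1) belongs to $\mathcal C(\Omega,z^0,\mu,R)$ if $f_s\in C^2(\mathbb R^n)$, $I\preceq\nabla^2f_s\preceq2I$, and the minimizer $z^*$ of $f_s$ on $\Omega$ satisfies $\|z^0-z^*\|\le R$ and*
$$|\Phi(z)|\le\mu\|z-z^*\|^2\quad\text{for all }z\in\Omega. \tag{2}$$

For $\mu<1/2$, the point $z^*$ is also the unique global minimizer of $f$ on $\Omega$.

**Definition 2.2.** *(Feasible method) A feasible method receives $\Omega,z^0,\mu,R$, evaluates $f$ at points of $\Omega$, and returns a point $\hat z\in\Omega$. It may be adaptive and randomized, and only its evaluations are counted. The function $f$ is fixed before the method runs.*

We use the following sampling theorem. It is the case of equal Lewis weights in the $\ell_1$ row sampling theorem of Cohen and Peng [4], which builds on Talagrand [17].

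**Lemma 2.3.** *There is $C_0\ge1$ with the following property. Let $d\ge2$, and let $v_1,\dots,v_K\in\mathbb R^d$ have equal nonzero norms, with $\sum_kv_kv_k^\top$ a multiple of the identity. For $M=\lceil C_0d\ln d\rceil$ there are indices $k_1,\dots,k_M$, possibly repeated, such that for all $x\in\mathbb R^d$*
$$\frac45\cdot\frac1K\sum_{k=1}^K|v_k^\top x|\le\frac1M\sum_{i=1}^M|v_{k_i}^\top x|\le\frac65\cdot\frac1K\sum_{k=1}^K|v_k^\top x|.$$

We also need two classical bounds for a sum $S$ of independent variables $X_j$. If $|X_j|\le a_j$, Hoeffding's inequality gives
$$\mathbb P(S-\mathbb ES>t)\le\exp\Big(-\frac{t^2}{2\sum_ja_j^2}\Big). \tag{3}$$
If $\mathbb EX_j=0$, $|X_j|\le3$ and $\operatorname{Var}S\le V$, Bernstein's inequality gives
$$\mathbb P(|S|>t)\le2\exp\Big(-\frac{t^2}{2V+2t}\Big). \tag{4}$$

**Remark 2.4.** We do not use the convergence theory of [5], whose degenerate case needs a caveat. At the vertex of a pointed cone $\{z\mid Az\ge0\}$, the PSIFA directions are the normalized vectors $\pm A^+e_i$, where $A^+$ is the pseudoinverse. Suppose that no constraint is redundant and that each row of $A$ lies in the span of the others. Then the projector $H=AA^+$ has $0<H_{ii}<1$, so $-A^+e_i$ is infeasible. If $A^+e_i$ were feasible, that is, $He_i\ge0$, then $A^\top(e_i-He_i)=0$ would express row $i$ as a nonnegative combination of the others. Hence that pattern has no feasible direction at such a vertex. The obstruction established below applies to every choice of directions.

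## 3 The construction

Our problems consist of many independent blocks. We first describe one block, and assemble the feasible set at the end of the section.

### 3.1 Sign patterns on a finite plane

Let $q\ge32$ be a power of two and let $\mathbb F$ be the field with $q$ elements. Put $\chi(s)=(-1)^{\operatorname{Tr}s}$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. Then $\chi(s+t)=\chi(s)\chi(t)$, $\chi(s^2)=\chi(s)$, and $\sum_s\chi(\omega s)=0$ for $\omega\ne0$. Every element of $\mathbb F$ has a unique square root, and the square root is additive.

Let $X=\mathbb R^{\mathbb F\times\mathbb F}$, a space of dimension $q^2$. A *line* $\ell=(\theta,\beta)\in\mathbb F^2$ is the set $\{(s,\theta s+\beta)\mid s\in\mathbb F\}$, and $\mathbb E_\ell$ denotes the average over these $q^2$ lines. For $x\in X$ and $\omega\in\mathbb F$ define
$$\hat x(\ell,\omega)=\sum_{s\in\mathbb F}\chi(\omega s)\,x(s,\theta s+\beta),\qquad \|x\|_*=\mathbb E_\ell\sum_{\omega\in\mathbb F}|\hat x(\ell,\omega)|.$$
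Each point lies on $q$ lines, so Parseval's identity gives
$$\mathbb E_\ell\sum_\omega\hat x(\ell,\omega)^2=\|x\|^2. \tag{5}$$

To each *label* $y=(\lambda,\alpha,\gamma)\in\mathbb F^3$ we attach the unit vector
$$u_y(s,t)=q^{-1}\chi(\lambda st+\alpha s+\gamma t).$$
The symbols $\mathbb E_y$ and $\operatorname{Var}_y$ refer to a uniformly random label. For each fixed $\lambda$, these vectors form an orthonormal basis of $X$. Therefore
$$\mathbb E_y(u_y^\top x)^2=q^{-2}\|x\|^2. \tag{6}$$

On a line, the quadratic term becomes linear, because $\chi(\lambda\theta s^2)=\chi(\sqrt{\lambda\theta}\,s)$. Hence
$$\hat u_y(\ell,\omega)=\begin{cases}\chi(\gamma\beta),&\omega=\omega_y(\ell),\\0,&\text{otherwise,}\end{cases}\qquad \omega_y(\ell)=\sqrt{\lambda\theta}+\lambda\beta+\alpha+\gamma\theta. \tag{7}$$
In particular, $\|u_y\|_*=1$. Each line provides a *reading* of the correlation between $x$ and $u_y$:
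$$r_{y,\ell}(x)=q\sum_{(s,t)\in\ell}u_y(s,t)\,x(s,t)=\chi(\gamma\beta)\,\hat x(\ell,\omega_y(\ell)). \tag{8}$$
The next two lemmas describe how the readings vary with the line and with the label.

**Lemma 3.1.** *For every label $y$ and every $x\in X$,*
$$\mathbb E_\ell\,r_{y,\ell}(x)=u_y^\top x,\qquad \mathbb E_\ell\big(r_{y,\ell}(x)-u_y^\top x\big)^2\le\|x\|^2/q.$$

*Proof.* Put $v(s,t)=q\,u_y(s,t)x(s,t)$, so that $|v(s,t)|=|x(s,t)|$ and $r_{y,\ell}(x)=\sum_sv(s,\theta s+\beta)$. For a random line, the values $\theta s+\beta$, $s\in\mathbb F$, are uniform and pairwise independent. The mean of the sum is therefore $q^{-1}\sum_{s,t}v(s,t)=u_y^\top x$, and its variance is at most $q^{-1}\sum_{s,t}v(s,t)^2$. □

**Lemma 3.2.** *Fix $x\in X$ and $\phi:\mathbb R\to\mathbb R$, and let $Y_y=\mathbb E_\ell\,\phi(r_{y,\ell}(x))$.*

1. *If $\phi$ is even and $|\phi(t)|\le|t|$ for all $t$, then $\operatorname{Var}_yY_y\le q^{-3}\|x\|^2$.*
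2. *If $|\phi|\le1$, then $\operatorname{Var}_yY_y\le4/q$.*

*Proof.* We first show that the variables $\omega_y(\ell)$ are uniform and pairwise independent. For distinct lines,
$$\omega_y(\ell)+\omega_y(\ell')=\sqrt{\lambda(\theta+\theta')}+\lambda(\beta+\beta')+\gamma(\theta+\theta').$$
This sum is uniform, through $\gamma$ if $\theta\ne\theta'$ and through $\lambda$ otherwise. It does not involve $\alpha$, so $\omega_y(\ell)$ is uniform and independent of it.

If $\phi$ is even, the sign in (8) is irrelevant, and pairwise independence yields
$$\operatorname{Var}_yY_y\le q^{-3}\,\mathbb E_\ell\sum_\omega\phi(\hat x(\ell,\omega))^2. \tag{9}$$
Together with (5), this proves the first item.

For the second item, split $\phi$ into its even and odd parts $\phi_e$ and $\phi_o$, both bounded by one. By (9), the contribution of $\phi_e$ has variance at most $q^{-2}$. By (7) and (8), the contribution of $\phi_o$ is the value at $v=u_y$ of the linear functional
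$$v\mapsto\mathbb E_\ell\sum_\omega\hat v(\ell,\omega)\,\phi_o(\hat x(\ell,\omega)).$$
This functional does not depend on $y$, and its norm is at most $\sqrt q$ by (5) and the Cauchy–Schwarz inequality. By (6), its value at $u_y$ has second moment at most $1/q$. The standard deviation of $Y_y$ is thus at most $q^{-1}+q^{-1/2}\le2q^{-1/2}$. □

### 3.2 The smooth component

Let $\psi(t)=\sqrt{t^2+q^{-2}}$, so that
$$|t|\le\psi(t)\le|t|+1/q,\qquad|\psi'|<1,\qquad0<\psi''\le q.$$
For each label define
$$G_y(x)=\min_{\tau\in\mathbb R}\Big\{\mathbb E_\ell\,\psi\big(r_{y,\ell}(x)-\tau\big)-\frac\tau2\Big\}. \tag{10}$$
Although $\psi$ has curvature $q$, the function $G_y$ has curvature at most one. The variable $\tau$ absorbs any common shift of the readings, and Lemma 3.1 bounds what remains.

**Proposition 3.3.** *The function $G_y$ is of class $C^\infty$ and satisfies $0\preceq\nabla^2G_y\preceq I$ and $\|\nabla G_y\|\le1$ on $X$. Moreover, $\nabla G_y(u_y/2)=-u_y/2$, and $G_y(0)$ does not depend on $y$.*

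*Proof.* The expression minimized in (10) is jointly convex in $(x,\tau)$. It is coercive in $\tau$, with positive second derivative. Hence $G_y$ is convex, and it is smooth by the implicit function theorem.

Let $\tau$ be the minimizer at $x$. At the point $x+v$, use the trial value $\tau+u_y^\top v$. Taylor's formula and Lemma 3.1 give
$$G_y(x+v)\le G_y(x)+\mathbb E_\ell\Big[\psi'\big(r_{y,\ell}(x)-\tau\big)\big(r_{y,\ell}(v)-u_y^\top v\big)\Big]-\frac12u_y^\top v+\frac12\|v\|^2.$$
Equality holds at $v=0$. Thus the terms linear in $v$ equal $\nabla G_y(x)^\top v$, and $\nabla^2G_y(x)\preceq I$.

By Lemma 3.1, the expectation above is at most $q^{-1/2}\|v\|$ in absolute value, which bounds the gradient. At $x=u_y/2$ all readings equal $1/2$, so the expectation vanishes. Finally, all readings vanish at $x=0$. □

By (6), the linear function $u_y^\top x$ typically has size $1/q$ at a unit vector $x$. The key estimate says that $G_y$, despite having slope of order one along $u_y$, depends much less on the label wherever $\|x\|_*\le1$.

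**Proposition 3.4.** *If $\|x\|\le1$ and $\|x\|_*\le1$, then $|G_y(x)|\le3/2$ for all $y$, and*
$$\operatorname{Var}_yG_y(x)\le46^2q^{-3}.$$

*Proof.* Define
$$L_y(\tau)=\mathbb E_\ell\,\psi\big(r_{y,\ell}(x)-\tau\big),\qquad W_y=\mathbb E_\ell|r_{y,\ell}(x)|.$$
Let $\bar L=\mathbb E_yL_y$, $\bar W=\mathbb E_yW_y$ and $Z_y=L_y-\bar L$. By (8), we have $W_y\le\|x\|_*\le1$. Since $\omega_y(\ell)$ is uniform, $\bar W=\|x\|_*/q\le1/q$.

The inequalities $L_y(\tau)\ge|\tau|-W_y$ and $L_y(0)\le W_y+1/q$ show that the minimizer $\tau_y$ in (10) satisfies
$$|\tau_y|\le4W_y+2/q,\qquad|G_y(x)|\le W_y+1/q. \tag{11}$$
This proves the first assertion. The same reasoning applies to
$$\bar G=\min_\tau\{\bar L(\tau)-\tau/2\}.$$
Its minimizer has absolute value at most $6/q$, and $|\bar G|\le2/q$.

If $W_y\le2/q$, both minimizers lie in $J=[-10/q,10/q]$, so that
$$|G_y(x)-\bar G|\le\max_{\tau\in J}|Z_y(\tau)|\le|Z_y(0)|+\int_J|Z_y'(\tau)|\,d\tau.$$
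If $W_y>2/q$, then $W_y-\bar W>1/q$, and (11) gives
$$|G_y(x)-\bar G|\le W_y+3/q\le5(W_y-\bar W).$$
In both cases,
$$|G_y(x)-\bar G|\le|Z_y(0)|+\int_J|Z_y'(\tau)|\,d\tau+5|W_y-\bar W|. \tag{12}$$

Apply the first item of Lemma 3.2 to $\phi(t)=\psi(t)-1/q$ and to $\phi(t)=|t|$. It shows that $Z_y(0)$ and $W_y-\bar W$ have root mean square at most $q^{-3/2}$. The second item, applied to $\phi(t)=\psi'(t-\tau)$, bounds the root mean square of $Z_y'(\tau)$ by $2q^{-1/2}$ for each $\tau$. Minkowski's inequality in (12) now gives
$$\big(\mathbb E_y(G_y(x)-\bar G)^2\big)^{1/2}\le q^{-3/2}+\frac{20}q\cdot2q^{-1/2}+5q^{-3/2}=46q^{-3/2}.$$
As $\bar G$ does not depend on $y$, the variance bound follows. □

### 3.3 The feasible set

Writing $\|x\|_*\le1$ directly with auxiliary variables would take $q^3$ of them and cancel the gain of Proposition 3.4. However, the $q^3$ functionals $x\mapsto\hat x(\ell,\omega)$ all have norm $\sqrt q$ and satisfy (5). By Lemma 2.3, with $M=M(q)=\lceil C_0q^2\ln q^2\rceil$, there are pairs $(\ell_i,\omega_i)$ such that
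$$\frac45\|x\|_*\le\frac qM\sum_{i=1}^M|\hat x(\ell_i,\omega_i)|\le\frac65\|x\|_*\quad\text{for all }x\in X. \tag{13}$$

**Procedure for building the feasible set**

*Input:* a sufficiently large integer $n$. *Output:* $\Omega_n\subset\mathbb R^n$.

**Step 1.** Let $q$ be the largest power of two with $q^3(q^2+M(q))\le n$. Set
$$b=q^3,\qquad\kappa=16\sqrt{M/q},\qquad\varrho=\frac1{5q\kappa}.$$

**Step 2.** Choose pairs satisfying (13). Let $P$ be the set of $(x,w)\in X\times\mathbb R^M$ such that, for all $s,t,i$,
$$|x(s,t)|\le\frac1{2q},\qquad|\hat x(\ell_i,\omega_i)|\le\kappa w_i\le1,\qquad\sum_{i=1}^M\kappa w_i\le\frac{3M}{5q}. \tag{14}$$

**Step 3.** Set $\Omega_n=P^b\times[0,2\varrho]^{\,n-b(q^2+M)}$.

The maximality of $q$ gives $n\asymp q^5\ln q$. Consequently,
$$b\asymp1/\mu_n,\qquad\varrho\asymp(b\ln n)^{-1/2}. \tag{15}$$

**Lemma 3.5.** *The polytope $\Omega_n$ contains the origin and is defined by at most $3n$ inequalities. Furthermore:*

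1. *Every $(x,w)\in P$ satisfies $\|x\|\le1/2$, $\|x\|_*\le3/4$ and $\|w\|\le1/16$.*
2. *For every label $y$ there is $w$ with $(u_y/2,w)\in P$.*
3. *The polytope $\Omega_n$ contains a ball of radius $\varrho$ and has diameter $O(\sqrt b)$.*

*Proof.* The origin satisfies (14), which consists of $2q^2+3M+1\le3(q^2+M)$ inequalities.

The bounds on $x$ in the first item follow from (13) and (14). Since $0\le\kappa w_i\le1$, we also have $\kappa^2\|w\|^2\le\sum_i\kappa w_i\le M/q$. For the second item, take $\kappa w_i=|\hat u_y(\ell_i,\omega_i)|/2$ and use (7) and (13).

For the third item, consider the point with $x=0$ and $\kappa w_i=3/(10q)$ for all $i$. Its distances to the four types of bounding hyperplanes in (14) are
$$\frac1{2q},\qquad\frac{3}{10q\sqrt{q+\kappa^2}},\qquad\frac{1-3/(10q)}{\kappa},\qquad\frac{3\sqrt M}{10q\kappa}.$$
All of them are at least $\varrho$, because $q\le\kappa^2$. So every factor of $\Omega_n$, and hence $\Omega_n$ itself, contains a ball of radius $\varrho$. The diameter bound follows from the first item and from $\varrho^2n=O(q^2)$. □

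## 4 Lower bound analysis

After reordering the coordinates, write a point as $z=(x_1,\dots,x_b,w)$, where $x_j\in X$, $b=q^3$, and $w$ collects all remaining variables. For $\mathbf y=(y_1,\dots,y_b)$ put $u_{\mathbf y}=(u_{y_1},\dots,u_{y_b})$. The argument uses only the following two properties of the polyhedron $\Omega$.

**Conditions upon the feasible set.**

**C1.** The origin is feasible, and for every $\mathbf y$ there is $w$ with $\|w\|\le\sqrt b/16$ and $(u_{\mathbf y}/2,w)\in\Omega$.

**C2.** Every $z\in\Omega$ with $\|z\|\le10b^{3/2}$ satisfies $\|x_j\|\le1$ and $\|x_j\|_*\le1$ for all $j$.

**Proposition 4.1.** *Let $\Omega$ satisfy C1 and C2, and let $0<\mu\le1$ and $R=9\sqrt b/16$. For every feasible method that uses at most $N$ evaluations, there is a problem in $\mathcal C(\Omega,0,\mu,R)$ on which*
$$\mathbb P\big(\|\hat z-z^*\|\le R/2\big)\le3(N+1)e^{-c_0\mu b}.$$
*In this problem, $f_s$ is of class $C^\infty$, and $\Phi$ is continuous and vanishes whenever $\|z-z^*\|\le R/2$.*

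*Proof.* We first define the problems. Let
$$F_{\mathbf y}(z)=\frac12\|z\|^2+\sum_{j=1}^bG_{y_j}(x_j),\qquad\bar F(z)=\frac12\|z\|^2+\sum_{j=1}^b\mathbb E_yG_y(x_j),$$
and put $S_{\mathbf y}=F_{\mathbf y}-\bar F$. By Proposition 3.3, we have $I\preceq\nabla^2F_{\mathbf y}\preceq2I$, and the unconstrained minimizer of $F_{\mathbf y}$ is $z^\circ_{\mathbf y}=(u_{\mathbf y}/2,0)$.

Let $z^*_{\mathbf y}$ be the minimizer of $F_{\mathbf y}$ on $\Omega$. Comparison with the point supplied by C1 gives
$$\frac12\|z^*_{\mathbf y}-z^\circ_{\mathbf y}\|^2\le F_{\mathbf y}(z^*_{\mathbf y})-F_{\mathbf y}(z^\circ_{\mathbf y})\le\frac12\Big(\frac{\sqrt b}{16}\Big)^2. \tag{16}$$
In particular, $\|z^*_{\mathbf y}\|\le R$. Define
$$E_{\mathbf y}(z)=\mu\max\big\{0,\ \|z-z^*_{\mathbf y}\|^2-R^2/4\big\},$$
and let $\Phi_{\mathbf y}(z)$ be the point of the interval $[-E_{\mathbf y}(z),E_{\mathbf y}(z)]$ nearest to $-S_{\mathbf y}(z)$. Then $f_{\mathbf y}=F_{\mathbf y}+\Phi_{\mathbf y}$ belongs to $\mathcal C(\Omega,0,\mu,R)$ and has the stated regularity.

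Call a point $z$ *uninformative* for $\mathbf y$ if
$$\|z-z^*_{\mathbf y}\|>R/2\quad\text{and}\quad|S_{\mathbf y}(z)|\le E_{\mathbf y}(z).$$
At such a point, $f_{\mathbf y}(z)=\bar F(z)$. Now draw the labels $y_j$ independently and uniformly. We claim that every fixed $z\in\Omega$ satisfies
$$\mathbb P_{\mathbf y}(z\text{ is uninformative})\ge1-3e^{-c_0\mu b}. \tag{17}$$
We take $c_0\le1$, so the claim is trivial unless $\mu b\ge1$, which we now assume.

Suppose first that $\|z\|>10b^{3/2}$. Proposition 3.3 gives
$$|S_{\mathbf y}(z)|\le2\sum_j\|x_j\|\le2\sqrt b\,\|z\|.$$
Since $R\le\|z\|/10$, we also have $E_{\mathbf y}(z)\ge\mu\|z\|^2/2\ge5\sqrt b\,\|z\|$. Thus $z$ is uninformative for every $\mathbf y$.

Suppose next that $\|z\|\le10b^{3/2}$, so that C2 applies. The variables $u_{y_j}^\top x_j$ are bounded by one. By (6), their means are at most $1/q\le1/32$. By (3), except with probability $e^{-b/2048}$, their sum is at most $b/16$. In that case,
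$$\|z-z^\circ_{\mathbf y}\|^2\ge\frac b4-\sum_ju_{y_j}^\top x_j\ge\frac{3b}{16}.$$
Together with (16), this yields
$$\|z-z^*_{\mathbf y}\|\ge\frac{\sqrt b}3>\frac R2,\qquad E_{\mathbf y}(z)\ge\mu b\Big(\frac19-\frac{81}{1024}\Big)\ge\frac{\mu b}{32}.$$

On the other hand, $S_{\mathbf y}(z)$ is a sum of $b$ independent centered variables. By Proposition 3.4, each is bounded by $3$, and the variance of the sum is at most $46^2bq^{-3}=46^2$. Inequality (4) gives
$$\mathbb P\Big(|S_{\mathbf y}(z)|>\frac{\mu b}{32}\Big)\le2\exp\Big(-\frac{(\mu b/32)^2}{2\cdot46^2+\mu b/16}\Big)\le2e^{-c_0\mu b}$$
for a small enough $c_0$, because $\mu b\ge1$. Taking also $c_0\le1/2048$ and recalling that $\mu\le1$, we obtain (17).

Finally, fix the random choices of the method and answer its evaluations with $\bar F$, stopping it after $N$ evaluations if necessary. This produces at most $N+1$ feasible points, including the output, and none of them depends on $\mathbf y$. If they are all uninformative, the run on $f_{\mathbf y}$ is identical and its output is farther than $R/2$ from $z^*_{\mathbf y}$. By (17), the probability of success, averaged over $\mathbf y$ and over the random choices, is at most $3(N+1)e^{-c_0\mu b}$. The same bound then holds for at least one $\mathbf y$. □

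We can now state the main result.

**Theorem 4.2.** *For every sufficiently large $n$, the polytope $\Omega_n\subset\mathbb R^n$, defined by at most $3n$ inequalities, has the following property for some $R>0$. If $0<\mu\le1$ and a feasible method uses at most $N$ evaluations, then on some problem in $\mathcal C(\Omega_n,0,\mu,R)$*
$$\mathbb P\big(\|\hat z-z^*\|\le R/2\big)\le3(N+1)\exp\Big(-c_1\,\mu\Big(\frac n{\ln n}\Big)^{3/5}\Big). \tag{18}$$
*The noise of this problem is continuous and vanishes within distance $R/2$ of the solution.*

*Proof.* Lemma 3.5 gives C1 and C2. The result follows from Proposition 4.1 and (15). □

The origin is a degenerate vertex of $\Omega_n$. Removing the degeneracy does not by itself remove the difficulty.

**Corollary 4.3.** *For every sufficiently large $n$, the conclusion of Theorem 4.2 also holds, with a smaller absolute constant, on a polyhedron in $\mathbb R^n$ defined by $n$ linearly independent inequalities.*

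*Proof.* Let $n_0=\lfloor n/3\rfloor$. Repeating rows if necessary, write $\Omega_{n_0}=\{z\mid Az\le a\}$ with $A\in\mathbb R^{n\times n_0}$. The columns of $A$ are independent because $\Omega_{n_0}$ is bounded. Choose $B$ such that $[A\ \ B]$ is invertible, and for $\eta>0$ let
$$\Omega^\eta=\{(z,v)\in\mathbb R^n\mid Az+\eta Bv\le a\}.$$
This polyhedron has $n$ linearly independent constraints. It contains $\Omega_{n_0}\times\{0\}$, so it satisfies C1.

If C2 failed along a sequence $\eta\to0$, compactness would give a point of $\Omega_{n_0}$ with $\|x_j\|\ge1$ or $\|x_j\|_*\ge1$ for some $j$. This contradicts Lemma 3.5. Hence Proposition 4.1 applies for small $\eta$, and $b\asymp1/\mu_{n_0}\asymp1/\mu_n$. □

**Remarks concerning Theorem 4.2:**

1. *The hypothesis of PSIFA.* The noise in our problems is zero near $z^*$. It therefore decays faster than the step length along any sequence that converges to $z^*$ with vanishing steps, which is hypothesis (26) of [5]. The difficulty lies in producing such a sequence.

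2. *Uniformly bounded noise.* The diameter of $\Omega_n$ is $O(R)$, so $|\Phi|=O(\mu R^2)$ on $\Omega_n$. An unsuccessful output has $f_s(\hat z)-f_s(z^*)\ge R^2/8$. For a budget $N\ge2$ polynomial in $n$, take $\mu$ to be a large multiple of $\mu_n\ln N$. Then, with probability at least $1/2$, the ratio of the optimality gap to the noise bound is at least a constant times $(n/\ln n)^{3/5}/\ln N$.

## 5 Upper bounds

We now show that the exponent in (18) is exact for $\Omega_n$, and that boxes behave differently. The method is projected gradient descent with a gradient estimate based on random signs. Such estimates are standard (see Spall [16], and Berahas et al. [2] for related error analyses). We include the proof to account for feasibility and for the noise model (2). Below, $\xi$ is uniform on $\{-1,1\}^n$.

**Lemma 5.1.** *Consider a problem in $\mathcal C(\Omega,z^0,\mu,R)$ and a point $z\in\Omega$ with $\|z-z^*\|\le20\delta$. Suppose that $p\in\mathbb R^n$ and $h>0$ satisfy $p\pm he_i\in\Omega$ for all $i$, and*
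$$\|p-z\|+h\sqrt n\le\delta,\qquad\mathbb P(p+h\xi\notin\Omega)\le\frac1{25n^2},\qquad441\mu\delta\le h.$$
*Then, for any integer $T\ge1$, at most $2n+1+T$ feasible evaluations produce a vector $g$ with*
$$\mathbb P\big(\|g-\nabla f_s(z)\|>10\delta\big)\le2n^3/T.$$

*Proof.* For the analysis, extend $\Phi$ by zero outside $\Omega$. On the cube $p+[-h,h]^n$ we have $|\Phi|\le\mu(21\delta)^2\le h\delta$.

Let $g^0$ be the central difference gradient at $p$ with step $h$. Each of its entries differs from that of $\nabla f_s(p)$ by at most $h/2+\delta\le2\delta$. Hence the residual
$$\zeta(\xi)=\frac{f(p+h\xi)-f(p)}h-\xi^\top g^0$$
satisfies $|\zeta(\xi)|\le nh+2\delta+2n\delta\le5n\delta$. Draw independent copies $\xi^1,\dots,\xi^T$ of $\xi$ and set
$$g=g^0+\frac1T\sum_{k:\ p+h\xi^k\in\Omega}\zeta(\xi^k)\,\xi^k.$$

If the infeasible samples were included, the mean of $g$ would be $h^{-1}\mathbb E[f(p+h\xi)\xi]$. For any scalar random variable $Y$, Bessel's inequality gives $\|\mathbb E[Y\xi]\|\le(\mathbb EY^2)^{1/2}$. Omitting the infeasible samples therefore changes the mean by at most $5n\delta/(5n)=\delta$. For the same reason, the contribution of $\Phi$ has norm at most $\delta$.

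The $i$-th entry of $h^{-1}\mathbb E[f_s(p+h\xi)\xi]$ equals $\mathbb E\,\partial_if_s(p+h\xi')$, where $\xi'$ is $\xi$ with its $i$-th entry replaced by an independent uniform variable on $[-1,1]$. This differs from $\mathbb E\,\partial_if_s(p+h\xi)$ by at most $2h$. Also, $\|\nabla f_s(p+h\xi)-\nabla f_s(z)\|\le2\delta$. Altogether,
$$\|\mathbb Eg-\nabla f_s(z)\|\le\delta+\delta+2h\sqrt n+2\delta\le6\delta.$$
Finally, $\mathbb E\|g-\mathbb Eg\|^2\le25n^3\delta^2/T$. By Markov's inequality, $\|g-\mathbb Eg\|>4\delta$ with probability at most $2n^3/T$. □

**Theorem 5.2.** *Assume one of the following:*

1. *$\Omega$ is a box, possibly unbounded, and $\mu\le1/(900\sqrt n)$;*
2. *$\Omega=\Omega_n$, with $n$ sufficiently large, and $\mu\le c_2\mu_n/\ln n$.*

*Then, for all $z^0\in\Omega$, $R>0$ and $\varepsilon\in(0,1/2]$, there is a feasible method that uses $O(n^3\ln^2(1/\varepsilon))$ evaluations and attains $\|\hat z-z^*\|\le\varepsilon R$ with probability at least $9/10$ on every problem in $\mathcal C(\Omega,z^0,\mu,R)$.*

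*Proof.* In the second case, let $D$ be the diameter of $\Omega_n$, and replace $R$ by $\min\{R,D\}$. Let $\Pi$ denote the projection onto $\Omega$. The map $z\mapsto\Pi(z-\nabla f_s(z)/2)$ is $1/2$-Lipschitz and fixes $z^*$.

At iteration $k$, put $\delta=(4/5)^kR/20$ and suppose that $\|z^k-z^*\|\le20\delta$. We compute $g$ by Lemma 5.1 and set $z^{k+1}=\Pi(z^k-g/2)$. If this point lies within $6\delta$ of $\Pi(z^k-\nabla f_s(z^k)/2)$, then $\|z^{k+1}-z^*\|\le16\delta$ and the induction continues. It remains to choose $p$ and $h$.

*Boxes.* Take $h=\delta/(2\sqrt n)$, so that $441\mu\delta\le h$. Call a coordinate wide if its feasible interval has length at least $2h$. For each wide coordinate, choose $p_i$ within $h$ of $z_i^k$ such that $[p_i-h,p_i+h]$ is feasible. Keep the other coordinates fixed at $z_i^k$, and set $g_i=0$ for them.

The proof of Lemma 5.1 applies unchanged when only the wide coordinates are perturbed and estimated. The projection acts coordinatewise. When the estimate succeeds, the wide coordinates contribute at most $5\delta$ to the error of the step, and the others at most $2h\sqrt n=\delta$.

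*The polytope $\Omega_n$.* Let $o$ be the center of the ball in Lemma 3.5, and put
$$p=z^k+\frac\delta{2D}(o-z^k),\qquad h=\delta\min\Big\{\frac1{2\sqrt n},\ \frac{\varrho}{2D\sqrt{2\ln(75n^3)}}\Big\}.$$
Then $\|p-z^k\|+h\sqrt n\le\delta$. By convexity, $\Omega_n$ contains the ball of radius $\delta\varrho/(2D)$ about $p$, and in particular the points $p\pm he_i$. By (3), the point $p+h\xi$ violates each of the at most $3n$ constraints with probability at most $1/(75n^3)$.

By (15) and Lemma 3.5, the ratio $h/\delta$ is at least a constant times $\mu_n/\ln n$. Thus $441\mu\delta\le h$ if $c_2$ is small enough. Lemma 5.1 applies, and when the estimate succeeds the error of the step is at most $5\delta$.

In both cases, run $K=\lceil\ln(1/\varepsilon)/\ln(5/4)\rceil$ iterations with $T=20n^3K$. The total probability of failure is at most $2n^3K/T=1/10$. □

## 6 Final remarks

At the noise level $\mu=1/(900\sqrt n)$, the given bound on the distance to the solution can be halved with $O(n^3)$ evaluations on every box. By Theorem 4.2, the same task on $\Omega_n$ requires $\exp(n^{1/10-o(1)})$ evaluations, although the smooth component has condition number at most two and there are at most $3n$ constraints. Consequently, no choice of pattern, stencil gradient, quasi-Newton step or nonmonotone rule can give a feasible method of polynomial cost the same noise tolerance on all polyhedra as is attainable under simple bounds. By Corollary 4.3, assuming linear independence of the constraints, with no control of their conditioning, does not restore that tolerance.

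The results are asymptotic, and the constants have not been optimized, so they say nothing about the small test problems of [5]. Theorems 4.2 and 5.2 determine the threshold of $\Omega_n$ up to logarithmic factors. We leave open whether another polyhedron with $O(n)$ constraints has a polynomially smaller threshold.
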